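\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\LARGE Depth, Width, and Errors of Narrow Belief Networks for Conditional Distributions}

\bigskip
\noindent{\bf Keywords:} Deep belief network, Markov kernel, depth-width trade-off, minimal width, Kullback-Leibler divergence, $q$-ary variable
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We study how deep a narrow belief network must be to approximate a conditional distribution of $n$ $q$-ary outputs given $k$ $q$-ary inputs.
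For every $\gamma>0$ and large $k,n$ of comparable size, we give an explicit target that can be sampled in polynomial time and whose required depth at width $w$ lies between $q^{(1-\gamma)(k+n)-w}-1$ and $\operatorname{poly}(k+n)\,q^{k+n-w}$.
This holds for all $w$ from $\max\{k,n\}+2$ to $k+n+2$.
Below that depth the Kullback-Leibler error is linear in $k+n$.
We also treat unbounded depth. With $I$ input states, $J$ output states, and $S\geq\max\{I,J\}$ states per hidden layer, the maximal error is $(I+J-S)_+^2/(IJ)$, up to a factor four and vanishing terms.
Thus a hidden layer needs about $I+J$ states for approximation to be possible, and nearly $I\cdot J$ states for it to be efficient.
The lower bounds use only that the units of a layer are conditionally independent. They remain valid when each unit depends on the preceding layer through an arbitrary function.

\section{Introduction}

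The directed part of a {\em deep belief network} (DBN) \citep{HOT} is a stack of layers of finite valued units. Given the state of one layer, the units of the next are drawn independently.
As models of a single probability distribution, these networks can be as narrow as their output.
\citet{SH} proved universal approximation on $\{0,1\}^n$ at width $n+1$.
\citet{LB} and \citet{MA} obtained width $n$ with fewer layers.
\citet{M14} treated arbitrary finite state spaces and bounded the approximation error in terms of the depth.
Recently, \citet{Smirnov} showed that strictly positive distributions are represented exactly.

A stack also defines a conditional distribution of its last layer given its first, that is, a {\em Markov kernel}.
\citet{MM} proved that binary stacks with $k$ inputs and $n$ outputs can approximate all kernels. Their narrowest construction has width $k+n$, which is enough to hold the input and the output side by side.
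Is this width needed, or can depth replace it?
For deterministic rectifier networks on $\mathbb{R}^k$, depth does replace width: any network can be approximated at width $k+2$ with a polynomial overhead \citep{VYS}.
We show that stochastic networks behave very differently.

First, we determine the rate at which depth replaces width.
We give an explicit kernel that needs only polynomial depth at width $k+n+2$, and for which each unit removed from the layers multiplies the required depth by essentially $q$.
The depth lower bounds in the works cited above count parameters. Such bounds concern generic targets and say nothing about a target that has a short description.

Second, we determine how narrow a stack can be when its depth is unlimited.
The relevant quantity is the number of joint states of a hidden layer. The threshold is the {\em sum} of the numbers of input and output states, and below it the error grows quadratically in the deficit.
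Following \citet{M14}, we allow arbitrary state spaces and error tolerances, which is what makes this law visible.

Our lower bounds do not use the softmax form of the units.
They therefore apply to discrete diffusion samplers \citep{Austin} that transform a sequence by redrawing its tokens independently at each step, whatever network computes the token probabilities.
\citet{JHC} showed that such samplers simulate sampling circuits with little extra space.
The lower bounds of \citet{CW} and \citet{WLLL} concern masked diffusion, where the number of steps is at most linear in the sequence length.

The closest earlier argument is that of \citet{Nech}: a directed graph that connects inputs to outputs according to a relation without large complete bipartite subgraphs needs about as many edges as the relation has pairs \citep[see][]{JS}.
That bound does not suffice here. One layer with $S$ states has up to $S^2$ transitions, and an approximating network may connect every input to every output.
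Our main step is to show that a layer of independent units nevertheless accounts for little more than $S$ pairs, in a form that prevents errors from accumulating over the layers.

\medskip

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main} states and discusses the results.
Section~\ref{sec:target} defines the explicit kernel.
Section~\ref{sec:sharing} contains all constructions of networks.
Section~\ref{sec:limits} analyses first one layer and then a stack, which yields the depth lower bound.
Section~\ref{sec:unbounded} proves the lower bounds that hold at every depth.

\section{Preliminaries}
\label{sec:prelim}

A {\em kernel} $K$ from a finite set $\Xcal$ to a finite set $\Ycal$ is a matrix whose rows $K(\cdot|x)$, $x\in\Xcal$, are probability distributions on $\Ycal$.
We write $K(A|x)=\sum_{y\in A}K(y|x)$, $[n]=\{1,\ldots,n\}$, and $a_+=\max\{a,0\}$.

A {\em stack} of {\em depth} $L$ has layers $0,1,\ldots,L$, numbered from input to output.
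The state space $\Hcal_l$ of layer $l$ is the product of the finite state spaces of its units. We put $\Xcal=\Hcal_0$ and $\Ycal=\Hcal_L$.
The other layers are {\em hidden}, and the {\em width} is the largest number of units in a hidden layer.
A unit is {\em $q$-ary} if its state space is $\{0,1,\ldots,q-1\}$.
Given kernels $K_l$ from $\Hcal_{l-1}$ to $\Hcal_l$, the stack computes $Q=K_1K_2\cdots K_L$.

A layer is {\em factorized} if every row of its kernel is a product distribution,
\begin{equation}
K_l(h'|h)=\prod_j K_{l,j}(h'_j|h),
\end{equation}
where the factors may depend on $h$ in any way.
It is a {\em softmax} layer, or directed DBN layer, if moreover
\begin{equation}
K_{l,j}(v|h)\propto\exp\Big(\theta_j(v)+\sum_i\Theta_{ji}(v,h_i)\Big)
\label{eq:softmax}
\end{equation}
for some real parameters $\theta,\Theta$, chosen separately for each layer.
A stack is called factorized, or softmax, if all its layers $1,\ldots,L$ are.
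The {\em model} of an architecture is the set of kernels that it computes. The architecture {\em realizes} the kernels in the closure of its model.

As in \citep{MAG}, the divergence between kernels is averaged over the inputs:
\begin{equation*}
D(T\|Q)=\frac1{|\Xcal|}\sum_{x,y}T(y|x)\ln\frac{T(y|x)}{Q(y|x)}.
\end{equation*}
The {\em maximal approximation error} of a model $\Mcal$ is $\sup_T\inf_{Q\in\Mcal}D(T\|Q)$. It does not change when $\Mcal$ is replaced by its closure. If it vanishes, $\Mcal$ is a {\em universal approximator}.
We prove lower bounds through the affinity
\begin{equation*}
B(T,Q)=\frac1{|\Xcal|}\sum_{x,y}\sqrt{T(y|x)\,Q(y|x)}.
\end{equation*}
Jensen's inequality gives
\begin{equation}
D(T\|Q)\geq-2\ln B(T,Q).
\label{eq:jensen}
\end{equation}
Since $\min\{a,b\}\leq\sqrt{ab}$, the mean total variation distance between the rows of $T$ and $Q$ is at least $1-B(T,Q)$.

Our targets come from bipartite graphs.
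Let $E\subseteq\Xcal\times\Ycal$ be a set of {\em edges} such that each neighborhood $\Gamma(x)=\{y\colon(x,y)\in E\}$ has the same cardinality $d\geq1$.
We denote by $T_E$ the kernel whose row $x$ is uniform on $\Gamma(x)$.
For $t\geq2$, we call $E$ {\em $t$-free} if it contains no product of $t$ inputs with $t$ outputs.

\section{Main Results}
\label{sec:main}

The benchmark for our results is the following theorem of \citet{MM}.

\begin{theorem}
A sufficiently deep softmax stack of binary units with $k$ inputs, $n$ outputs, and width $k+n$ is a universal approximator of kernels.
\end{theorem}

Our main theorem gives the cost of using a smaller width.

\begin{theorem}
\label{thm:main}
Let $q\geq2$ and $0<\gamma<1/2$. There are $c,\delta>0$ such that the following holds whenever $m=k+n$ is large enough and $\min\{k,n\}\geq\gamma m$.
Let $T$ be the norm kernel with $k$ $q$-ary inputs and $n$ $q$-ary outputs, defined in Section~\ref{sec:target}.
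\begin{enumerate}
\item[(i)] For every $w$ with $\max\{k,n\}+2\leq w\leq m+2$, the kernel $T$ is realized by a $q$-ary softmax stack of width $w$ and depth
\begin{equation*}
L\leq m^c\,q^{\,m-w}.
\end{equation*}
\item[(ii)] Let $Q$ be computed by a $q$-ary factorized stack with $\sum_{l=0}^L|\Hcal_l|\leq q^{(1-\gamma)m}$. Then $B(T,Q)\leq e^{-\delta m}$, and hence $D(T\|Q)\geq2\delta m$.
In particular, this applies to every stack of width $w\geq\max\{k,n\}$ and depth
\begin{equation*}
L\leq q^{(1-\gamma)m-w}-1.
\end{equation*}
\end{enumerate}
\end{theorem}

The next two theorems describe the narrow end of this range, where no depth suffices.
We say that a layer {\em contains} another one if the second arises from the first by deleting units and removing states of units.

\begin{theorem}
\label{thm:sum}
Consider stacks with $I$ input states and $J$ output states. Let all hidden layers have the same units, with $S$ joint states, and let them contain the input layer and the output layer. Put
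\begin{equation*}
\lambda=\frac{(I+J-S)_+^2}{IJ}\in[0,1].
\end{equation*}
\begin{enumerate}
\item[(i)] At some finite depth, the softmax model has maximal approximation error at most $\lambda+O(1/S)$. If $S\geq I+J$, it is a universal approximator.
\item[(ii)] If no unit has more than $S^{1/3}$ states, then there is a kernel $T$ such that every factorized stack of every depth satisfies
\begin{equation*}
D(T\|Q)\geq-\ln(1-\lambda/4)-o(1).
\end{equation*}
The last term tends to zero as $S\to\infty$, uniformly in all other quantities.
\end{enumerate}
\end{theorem}

For example, with $n$ inputs, $n$ outputs, and width $n$, all $q$-ary, the maximal error at unlimited depth lies between $\ln(4/3)-o(1)$ and $1+o(1)$.

\begin{theorem}
\label{thm:width}
Let $\min\{k,n\}\geq9+\log_q\max\{k,n\}$. The least width at which a $q$-ary stack of some depth, with $k$ inputs and $n$ outputs, is a universal approximator equals $\max\{k,n\}+1$. This holds for softmax stacks and for factorized stacks.
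\end{theorem}

\subsection*{Remarks}

The obstruction in Theorem~\ref{thm:main} needs both conditioning and randomness.
One factorized layer computes any deterministic map, and $n$ factorized layers of width $n$ generate any single distribution by the chain rule.
The input is counted in the width. A sampler that can consult its input at every step, and also stores its output, already has width $k+n$. The theorem shows that this memory cannot be reduced by a constant fraction without an exponential loss.

No kernel is much harder for factorized stacks than the norm kernel.
If the arithmetic in our construction is replaced by the chain rule, it computes any kernel with $O(nq^{m-w+2})$ factorized layers.
On the other hand, the norm kernel is easy for shallow networks. It draws uniform digits and then evaluates polynomials of bounded degree modulo a fixed prime. Four softmax layers of polynomial width realize this: they draw the digits, detect the values of the monomials, compare their integer sums with all thresholds, and read off the residues.

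Some bound on the state spaces of the units is necessary in the lower bounds, because a layer consisting of one unit is always factorized.
We leave open the exact constant in Theorem~\ref{thm:sum}, and whether Theorem~\ref{thm:main}(i) extends to $w=\max\{k,n\}+1$.
Our lower bounds do not concern DBNs as models of a single distribution.

\subsection*{Outline of the Proofs}

\begin{itemize}
\item The target is $T_E$ for a $t$-free graph $E$ with nearly $q^m$ edges (Section~\ref{sec:target}).
\item A softmax layer can rewrite one pattern of values and leave everything else unchanged. This allows the inputs to be processed in batches (Section~\ref{sec:sharing}).
\item A hidden state can put large mass on only a few outputs, and can spread mass over the neighborhoods of only a few inputs. To generate an edge, the network must pass from the second situation to the first. The Loomis-Whitney inequality shows that one layer can do this for few edges (Section~\ref{sec:limits}).
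\item The two situations compete for the same states. If $S<I+J$, there is a layer at which many inputs have been given up while many outputs are not yet available (Section~\ref{sec:unbounded}).
\end{itemize}

\section{The Norm Kernel}
\label{sec:target}

Let $q,\gamma,k,n,m$ be as in Theorem~\ref{thm:main}. Fix a prime $p$ with $q\leq p\leq2q$, and put $s=\lceil8/\gamma\rceil$ and $r=\lceil m/s\rceil$. For large $m$ we have
\begin{equation}
2r\leq\gamma m/4+2<n.
\label{eq:r}
\end{equation}
The norm from $\F_{p^{rs}}$ to $\F_{p^r}$ is the multiplicative map $\Nm(\xi)=\prod_{j=0}^{s-1}\xi^{p^{rj}}$.
Fix bases of both fields over $\F_p$.
We read a string of at most $m$ $q$-ary digits, padded with zeros, as an element of $\F_{p^{rs}}$.
Since $p\leq q^2$, we can write an element of $\F_{p^r}$ with $2r$ digits, by writing each coordinate in base $q$.

On input $x$, the {\em norm kernel} draws $z$ uniformly from $\{0,\ldots,q-1\}^{n-2r}$ and outputs
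\begin{equation}
y=\big(z,\Nm(x+z)\big).
\end{equation}
This is a kernel $T_E$ with $|E|=q^{m-2r}$.
The norm is a product of $s$ maps that are linear over $\F_p$. Hence each of the $r$ coordinates of $\Nm(x+z)$ is a sum of at most $m^s$ monomials of degree $s$ in the digits of $x$ and $z$.

The graph $E$ is a variant of the norm graphs of \citet{KRS} and \citet{ARS}, and the next proof follows the latter.
It uses this result of \citet[Theorem~3.3]{KRS}: if $a_{ij}$ and $c_i$, $i,j\in[s]$, are elements of a field with $a_{ij}\neq a_{i'j}$ whenever $i\neq i'$, then the system
\begin{equation}
\prod_{j\in[s]}(\xi_j+a_{ij})=c_i,\qquad i\in[s],
\label{eq:krs}
\end{equation}
has at most $s!$ solutions $(\xi_1,\ldots,\xi_s)$ in that field.

\begin{lemma}
\label{lem:free}
The graph of the norm kernel is $t$-free for $t=s!+1$.
\end{lemma}

\begin{proof}
As $t\geq s+1$, it suffices to show that distinct inputs $x_0,\ldots,x_s$ have at most $s!$ common neighbors.
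A common neighbor is determined by a string $z$ for which all $\Nm(x_i+z)$ are equal. Their common value is nonzero, since at most one $x_i+z$ vanishes.
Put $\xi=1/(x_0+z)$ and $a_i=1/(x_i-x_0)$ for $i\in[s]$.
Then $\xi+a_i=a_i(x_i+z)/(x_0+z)$, so $\Nm(\xi+a_i)=\Nm(a_i)$.
These equations have the form \eqref{eq:krs}, with $\xi_j=\xi^{p^{r(j-1)}}$ and $a_{ij}=a_i^{p^{r(j-1)}}$. For each $j$, the $a_{ij}$ are distinct because the $a_i$ are.
So there are at most $s!$ choices of $\xi$, and hence of $z$.
\end{proof}

\section{Probability Sharing}
\label{sec:sharing}

All our constructions use one operation. It is a version of the sharing steps of \citet{SH}, \citet{LB}, and \citet{M14}.

\begin{lemma}
\label{lem:rewrite}
Consider two consecutive layers with the same units. Let $\Lambda$ be a nonempty set of units, $z$ a joint state of these units, and $\mu=\prod_{j\in\Lambda}\mu_j$ a product distribution.
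One softmax layer realizes the following {\em rewriting}: if $h_\Lambda=z$, replace $h_\Lambda$ by a sample from $\mu$; leave all other units, and all other states, unchanged.
\end{lemma}

\begin{proof}
By taking limits we may assume that $\mu$ is strictly positive.
In \eqref{eq:softmax}, give a unit $j\notin\Lambda$ the exponent $\tau\mathbf 1\{v=h_j\}$, and give a unit $j\in\Lambda$ the exponent
\begin{equation*}
\ln\mu_j(v)+\tau\,\mathbf 1\{v=z_j\}\sum_{i\in\Lambda\setminus\{j\}}\mathbf 1\{h_i\neq z_i\}+\tau|\Lambda|\,\mathbf 1\{v=h_j\neq z_j\}.
\end{equation*}
If $h_\Lambda=z$, a unit $j\in\Lambda$ has distribution $\mu_j$. In all other cases, the coefficient of $\tau$ has a unique maximum at $v=h_j$. Let $\tau\to\infty$.
\end{proof}

In the same way, a layer can copy units and set units to constants.

\subsection*{Processing the inputs in batches}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
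Two units encode a flag with the four values {\em waiting}, {\em active}, {\em updated}, and {\em finished}.
Of the other $w-2$ units, the first $k$ are for the input and the last $n$ are for the output. These two groups overlap in $m-w+2$ units.
The first layer copies the input, sets the flag to waiting, and sets the remaining units to zero.

For each value $u$ of the overlap, in turn, we apply the following rewritings.
\begin{enumerate}
\item If the flag is waiting and the overlap equals $u$, set the flag to active and the overlap to zero. In an active state, all $n$ output units are now zero.
\item If the flag is active and the units for $z$ are zero, draw these units uniformly.
\item For each coordinate of $\Nm(x+z)$, add its monomials one at a time to the two units reserved for that coordinate. The erased digits of $x$ are known to equal $u$, so each addition involves at most $s+2$ units. For each pattern of these units, rewrite this pattern and the flag active to the new pattern and the flag updated. After all patterns have been treated, rewrite updated to active.
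\item Rewrite active to finished.
\end{enumerate}
These steps change no finished state and no waiting state with another overlap. Hence each input is processed exactly once.
The last layer copies the $n$ output units. The depth is at most
\begin{equation*}
2+q^{m-w+2}\big(3+r\,m^s(q^{s+2}+1)\big),
\end{equation*}
which is at most $m^{s+2}q^{m-w}$ for large $m$.
\end{proof}

\subsection*{Sharing states between inputs and outputs}

The exact part of the next proof adapts an idea of \citet{OKW}, who implement any kernel on $N$ states by a continuous-time chain with $N-1$ extra states.

\begin{proof}[Proof of Theorem~\ref{thm:sum}(i)]
Take $\Lambda$ in Lemma~\ref{lem:rewrite} to be the set of all units. Then one layer can move the mass of one state to any other state. It can also divide this mass in any proportion between two {\em adjacent} states, that is, states differing in one unit.

Suppose that at most $S-1$ states, called {\em registers}, are in use, and let $f$ be another state.
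Moves to unused states can place the registers at any distinct states.
We can also {\em transfer} any fraction of the mass of a register $z$ to a register $z'$. To do so, choose $z''$ adjacent to $z'$. If $z''=z$, one layer suffices. Otherwise move $z''$ to $f$, divide $z$ between $z'$ and $z''$, move $z''$ to $z$, and move $f$ to $z''$.
The first and last layers copy the input and the output. So it suffices to describe a sequence of transfers, of length bounded independently of the target $T$.

Assume first that $I,J\leq S-1$, and put $u=(I+J-S+1)_+\leq\min\{I,J\}$.
Choose sets $\Xcal_0$ of $u$ inputs and $\Ycal_0$ of $u$ outputs, and let them share $u$ registers. Every other input and output gets a register of its own. This uses at most $S-1$ registers.
Let $T_0$ be the block $\Xcal_0\times\Ycal_0$ of $T$ with normalized rows (zero rows are replaced by arbitrary distributions), regarded as a kernel on the shared registers. We proceed in three stages.
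\begin{enumerate}
\item Each $x\in\Xcal_0$ sends the mass $T(y|x)$ to each $y\notin\Ycal_0$.
\item We run $S$ rounds. In each round, for every ordered pair $i\neq j$ of shared registers, we transfer the fraction $T_0(j|i)/S$ from $i$ to $j$.
\item Each $x\notin\Xcal_0$ sends the mass $T(y|x)$ to each output $y$.
\end{enumerate}
The resulting kernel $Q$ equals $T$ outside $\Xcal_0\times\Ycal_0$. If $S\geq I+J$, then $u\leq1$ and $Q=T$.

Now let $S<I+J$. In one round of stage 2, the fractions leaving a given register sum to at most $1/S$.
Hence mass starting at $i$ is never moved with probability at least $(1-1/S)^S$.
It is moved exactly once, to $j$ and in a prescribed round, with probability at least $(1-1/S)^{S+1}T_0(j|i)/S$.
Summing over the rounds gives $Q\geq(1-1/S)^{S+1}T$ on $\Xcal_0\times\Ycal_0$. Therefore
\begin{equation*}
D(T\|Q)\leq\big(1+O(1/S)\big)\,\frac1I\sum_{x\in\Xcal_0}T(\Ycal_0|x).
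\end{equation*}
For uniformly random $\Xcal_0$ and $\Ycal_0$, the mean of the right side is $(1+O(1/S))\,u^2/(IJ)$. This equals $\lambda+O(1/S)$, since $u\leq\min\{I,J\}$ and $\max\{I,J\}>S/2$.

If $I=S$, we first merge two inputs and use the average of their rows as their common target.
If $J=S$, we treat a uniformly random pair of adjacent outputs as one output, and divide its mass equally at the end.
Each of these changes lowers our entrywise bound on $Q$ by a factor $2$ on a set of pairs of mean target mass $2/S$. So it adds at most $2\ln(2)/S$ to the error.
The previous construction applies to the reduced numbers of inputs and outputs, for which $u^2/(IJ)$ is again $\lambda+O(1/S)$.
\end{proof}

\section{Limits of Probability Sharing}
\label{sec:limits}

In this section we fix a $t$-free graph $E$, a factorized stack, and $0<\eps\leq1/4$. Put
\begin{equation*}
g=\lceil2t/\eps\rceil,\qquad M=g^t.
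\end{equation*}
We regard the state spaces of different layers as disjoint.
For $h\in\Hcal_l$, let $V(\cdot|h)$ be the distribution of the output given that layer $l$ is in state $h$. This is row $h$ of $K_{l+1}\cdots K_L$. Define
\begin{equation}
Y_h=\{y\colon V(y|h)>1/M\},\qquad
X_h=\{x\colon V(\Gamma(x)\setminus Y_h\,|\,h)>\eps\}.
\end{equation}
Thus $Y_h$ contains the outputs on which $h$ puts large mass, and $X_h$ contains the inputs over whose neighborhoods $h$ spreads substantial mass in small portions.

\begin{lemma}
\label{lem:few}
Every state $h$ satisfies $|Y_h|\leq M$ and $|X_h|\leq M$.
\end{lemma}

\begin{proof}
The first bound is clear. For the second we count as in \citep{KST}.
Suppose that $X_h$ contains $g$ distinct inputs, and let $e(y)$ be the number of them that are adjacent to $y$.
We have $e(y)\leq t-1+\binom{e(y)}t$, and any $t$ inputs have at most $t-1$ common neighbors. Hence
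\begin{equation*}
\eps g<\sum_{y\notin Y_h}V(y|h)\,e(y)\leq t-1+\binom gt\frac{t-1}M<2t,
\end{equation*}
which contradicts the choice of $g$. So $|X_h|<g\leq M$.
\end{proof}

\subsection*{A single factorized layer}

Assume that the units of each layer $l\in[L]$ are divided into $b\geq2$ blocks, possibly empty, each with at most $\rho$ joint states.
A {\em cylinder in direction $j$} is a subset of $\Hcal_l$ obtained by fixing all blocks except the $j$-th.
For $F\subseteq\Hcal_l$, let $F[j]$ be the union of the cylinders in direction $j$ that meet $F$.
The inequality of \citet{LW}, in its form for product measures \citep{Finner}, states that $\mu(F)^{b-1}\leq\prod_{j\in[b]}\mu(F[j])$ for every product distribution $\mu$.
By the inequality of arithmetic and geometric means, it follows that
\begin{equation}
\mu(F)\leq\mu(F)^{1/b}\cdot\frac1b\sum_{j\in[b]}\mu(F[j]).
\label{eq:lw}
\end{equation}
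This is our only use of conditional independence in the proofs of Theorems~\ref{thm:main}(ii) and~\ref{thm:sum}(ii).

\begin{lemma}
\label{lem:layer}
For each $l\in[L]$ there is a set $C_l\subseteq E$ with
\begin{equation*}
|C_l|\leq2b\rho^{t-1}M^t\,|\Hcal_l|+M^2(t/\eps)^b\,|\Hcal_{l-1}|
\end{equation*}
and the following properties. Let $x$ be an input, and let $G$ be any set of outputs $y$ with $(x,y)\in E\setminus C_l$.
\begin{enumerate}
\item[(i)] If $h'\in\Hcal_l$ and $Y_{h'}$ meets $G$, then $x\notin X_{h'}$ and $|\Gamma(x)\cap Y_{h'}|<t$.
\item[(ii)] If $h\in\Hcal_{l-1}$ and $x\in X_h$, then the set $U=\{h'\in\Hcal_l\colon x\notin X_{h'}\}$ satisfies
\begin{equation*}
\sum_{h'\in U}K_l(h'|h)\,V(G|h')\leq2\eps\,K_l(U|h).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
For a cylinder $Z\subseteq\Hcal_l$, let $X_Z$ and $Y_Z$ be the unions of the sets $X_{h'}$ and $Y_{h'}$ over $h'\in Z$. By Lemma~\ref{lem:few}, each has at most $M|Z|$ elements.
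For an output $y$, put $F_y=\{h'\in\Hcal_l\colon y\in Y_{h'}\}$.
Let $C_l$ consist of the edges $(x,y)$ that satisfy at least one of these conditions:
\begin{enumerate}
\item[(a)] some cylinder $Z$ has $y\in Y_Z$ and $x\in X_Z$;
\item[(b)] some cylinder $Z$ has $y\in Y_Z$ and $|\Gamma(x)\cap Y_Z|\geq t$;
\item[(c)] some $h\in\Hcal_{l-1}$ has $x\in X_h$ and $K_l(F_y|h)>(\eps/t)^b$.
\end{enumerate}

A cylinder $Z$ contributes at most $(M|Z|)^2\leq(M|Z|)^t$ edges to (a).
Any $t$ elements of $Y_Z$ have at most $t-1$ common neighbors, so $Z$ contributes at most $\binom{|Y_Z|}t\,t(t-1)\leq(M|Z|)^t$ edges to (b).
The cylinders in each direction partition $\Hcal_l$, so $\sum_Z|Z|^t\leq b\rho^{t-1}|\Hcal_l|$.
For each $h\in\Hcal_{l-1}$ we have $\sum_yK_l(F_y|h)\leq M$ and $|X_h|\leq M$, so $h$ contributes at most $M^2(t/\eps)^b$ edges to (c).
This proves the bound on $|C_l|$. Property (i) follows from (a) and (b), applied to any cylinder through $h'$.

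For (ii), let $\mu=K_l(\cdot|h)$.
Suppose that a cylinder $Z$ meets $F_y$ for some $y\in G$, so that $y\in Y_Z$.
Since (a) fails for $(x,y)$, we have $Z\subseteq U$. Since (b) fails, $Z$ meets $F_{y'}$ for fewer than $t$ outputs $y'\in G$.
Hence $\sum_{y\in G}\mu(F_y[j])\leq t\,\mu(U)$ for each direction $j$.
Since (c) fails, $\mu(F_y)^{1/b}\leq\eps/t$ for all $y\in G$. Now \eqref{eq:lw} gives
\begin{equation}
\sum_{y\in G}\mu(F_y)\leq\frac{\eps}{tb}\sum_{j\in[b]}\sum_{y\in G}\mu(F_y[j])\leq\eps\,\mu(U).
\label{eq:exit}
\end{equation}
A state $h'\in U$ outside $\bigcup_{y\in G}F_y$ has $G\subseteq\Gamma(x)\setminus Y_{h'}$ and $x\notin X_{h'}$, so $V(G|h')\leq\eps$.
These states contribute at most $\eps\mu(U)$ to the sum in (ii). By \eqref{eq:exit}, so do the others.
\end{proof}

For the input layer we put $C_0=\{(x,y)\in E\colon y\in Y_x\}$, where $x$ is regarded as a state of layer $0$. Then $|C_0|\leq M|\Hcal_0|$.

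\subsection*{A stack of factorized layers}

The bound in Lemma~\ref{lem:layer}(ii) is proportional to $K_l(U|h)$. For this reason it can be applied to exponentially many layers without loss.

\begin{theorem}
\label{thm:stack}
Let $\kappa=2b\rho^{t-1}M^t+M^2(t/\eps)^b+M$. The kernel $Q$ of the stack satisfies
\begin{equation*}
B(T_E,Q)\leq\sqrt{2\eps}+\Big(\frac{\kappa}{|E|}\sum_{l=0}^L|\Hcal_l|\Big)^{1/2}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $C=C_0\cup\cdots\cup C_L$, so that $|C|\leq\kappa\sum_l|\Hcal_l|$. Fix an input $x$ and put $G_x=\{y\colon(x,y)\in E\setminus C\}$.

We claim that $V(G_x|h)\leq2\eps$ for every state $h$ with $x\in X_h$, and argue backwards from the output layer.
For $h\in\Hcal_L$, the distribution $V(\cdot|h)$ is a point mass, so $X_h$ is empty.
Let the claim hold in layer $l$, and let $h\in\Hcal_{l-1}$ with $x\in X_h$. With $U$ as in Lemma~\ref{lem:layer}(ii),
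\begin{equation*}
V(G_x|h)=\sum_{h'\in\Hcal_l}K_l(h'|h)\,V(G_x|h')\leq2\eps\big(1-K_l(U|h)\big)+2\eps\,K_l(U|h)=2\eps.
\end{equation*}
This proves the claim.

Now consider the state $x$ of layer $0$. If $x\in X_x$, the claim gives $Q(G_x|x)\leq2\eps$. If $x\notin X_x$, then $Q(G_x|x)\leq\eps$, because $G_x$ avoids $Y_x$ by the definition of $C_0$.
By the Cauchy-Schwarz inequality, the edges outside $C$ therefore contribute at most $\sqrt{2\eps}$ to $B(T_E,Q)$. The edges in $C$ contribute
\begin{equation}
\sum_{(x,y)\in C}\Big(\frac{Q(y|x)}{|\Xcal|}\cdot\frac1{|E|}\Big)^{1/2}\leq\Big(\frac{|C|}{|E|}\Big)^{1/2}.
\label{eq:bad}
\end{equation}
Adding the two contributions gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:free}, we can apply Theorem~\ref{thm:stack} with $t=s!+1$. Implied constants depend only on $q$ and $\gamma$.
Each layer has at most $m$ units. Divide them into $b=\lceil4t/\gamma\rceil$ blocks of at most $\lceil m/b\rceil$ units, so that $\rho^t=O(q^{\gamma m/4})$.
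Choose
\begin{equation*}
\eps=q^{-\gamma m/(4(t^2+b))}.
\end{equation*}
Since $M=O(\eps^{-t})$, we have $\kappa=O(\rho^t\eps^{-t^2-b})=O(q^{\gamma m/2})$.
By \eqref{eq:r}, $|E|\geq q^{(1-\gamma/4)m-2}$. Together with $\sum_l|\Hcal_l|\leq q^{(1-\gamma)m}$, this gives
\begin{equation*}
B(T,Q)\leq\sqrt{2\eps}+O(q^{-\gamma m/8}).
\end{equation*}
The right side is at most $e^{-\delta m}$ for some $\delta>0$ and all large $m$. The divergence bound follows from \eqref{eq:jensen}.
\end{proof}

\section{Networks of Unbounded Depth}
\label{sec:unbounded}

\subsection*{The approximation error}

At unbounded depth, the sets $C_l$ together may cover all edges. We therefore use only two of them, at a suitable place in the stack.

\begin{proof}[Proof of Theorem~\ref{thm:sum}(ii)]
It suffices to consider a sequence of architectures with $S\to\infty$ along which $\lambda$ is bounded away from zero.
Put $\Delta=I+J-S$. We have $0<\Delta\leq\min\{I,J\}$ and $S/2<\max\{I,J\}\leq S$. Since $\lambda\leq\Delta/\max\{I,J\}$, the numbers $\Delta$, $I$, and $J$ are all of order $S$.

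\medskip\noindent{\em The target.}
Choose a prime $p\geq\sqrt S$ with $p=O(\sqrt S)$, and a set $A\subseteq\F_p$ of cardinality $d=\lfloor J/p\rfloor$.
Identify the inputs with $I$ distinct non-vertical lines of the plane $\F_p^2$. Identify a set $\Ycal'$ of $dp$ outputs with the points of $A\times\F_p$.
Let $E$ be the incidence relation and $T=T_E$. Thus the task is to sample a point on a given line.
The graph is $2$-free, and $|E|=Id$ has order $S^{3/2}$.

Let $\psi\colon\Ycal'\to[0,1]$ have mean $\bar\psi$.
For a uniformly random non-vertical line, its $d$ points above $A$ are pairwise independent and uniform in their columns. So the average of $\psi$ over these points has mean $\bar\psi$ and variance at most $1/d$.
By the Cauchy-Schwarz inequality, every $\varphi\colon\Xcal\to[0,1]$ with mean $\bar\varphi$ then satisfies
\begin{equation}
\Big|\frac1{|E|}\sum_{(x,y)\in E}\varphi(x)\psi(y)-\bar\varphi\,\bar\psi\Big|\leq\Big(\frac{p^2}{Id}\Big)^{1/2}=o(1).
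\label{eq:mixing}
\end{equation}

Fix $\eps\leq1/4$ and a factorized stack, and use the notation of Section~\ref{sec:limits} with $t=2$.
Form blocks greedily, closing a block as soon as it has at least $S^{1/12}$ states. This gives $b=13$ blocks with at most $\rho=S^{5/12}$ states each.
Hence each single set $C_l$ has $O(S^{17/12})=o(|E|)$ elements.

\medskip\noindent{\em The choice of a layer.}
For a state $h$, let $W_h$ be the set of points that lie on two lines of $X_h$. Then $|W_h|\leq M^2$. For $l\in[L]$ put
\begin{align*}
\alpha_l(x)&=\max\{V(\Gamma(x)\setminus(Y_h\cup W_h)\,|\,h)\colon h\in\Hcal_l,\ x\in X_h\},\\
\beta_l(y)&=\max\{V(y|h)\colon h\in\Hcal_l,\ y\in Y_h\},
\end{align*}
where an empty maximum is zero. Put $\beta_0=0$.
For fixed $h$, the set $Y_h$ and the sets $\Gamma(x)\setminus(Y_h\cup W_h)$, $x\in X_h$, are pairwise disjoint, so their masses sum to at most one. Summing over $h\in\Hcal_l$ gives
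\begin{equation}
\sum_x\alpha_l(x)+\sum_y\beta_l(y)\leq S.
\label{eq:budget}
\end{equation}
The sum $\sum_y\beta_l(y)$ equals $0$ for $l=0$ and $J$ for $l=L$.
Let $l$ be the first index at which it exceeds $J-\Delta/2$, and put $\alpha=\alpha_l$ and $\beta=\beta_{l-1}$. By \eqref{eq:budget} and the choice of $l$,
\begin{equation}
\sum_x\alpha(x)\leq I-\Delta/2,\qquad\sum_y\beta(y)\leq J-\Delta/2.
\label{eq:deficit}
\end{equation}

\medskip\noindent{\em A weighted bound on $Q$.}
Let $C$ consist of $C_{l-1}$, $C_l$, and the edges in $\bigcup_{h\in\Hcal_l}X_h\times W_h$. The last set has at most $SM^3$ elements, so $|C|=o(|E|)$.
Put $G_x=\{y\colon(x,y)\in E\setminus C\}$ and
\begin{equation*}
\sigma(x,y)=\max\{\alpha(x),\beta(y)\}+\sqrt\eps.
\end{equation*}
We claim that for every input $x$ and every state $h\in\Hcal_{l-1}$ that can be reached from $x$,
\begin{equation}
\sum_{y\in G_x}\frac{V(y|h)}{\sigma(x,y)}\leq1+\sqrt\eps.
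\label{eq:weighted}
\end{equation}

Suppose first that $x\in X_h$.
If $h'\in\Hcal_l$ has $x\in X_{h'}$, then $G_x$ avoids $Y_{h'}$ by Lemma~\ref{lem:layer}(i), and it avoids $W_{h'}$ by the definition of $C$. So $V(G_x|h')\leq\alpha(x)$.
Lemma~\ref{lem:layer}(ii) covers the other states $h'$, and we obtain $V(G_x|h)\leq\alpha(x)+2\eps$. As $2\eps\leq\sqrt\eps$, the sum in \eqref{eq:weighted} is at most one.

Suppose next that $x\notin X_h$.
The points of $G_x\setminus Y_h$ have total mass at most $\eps$, and so contribute at most $\sqrt\eps$.
If $l=1$, then $h=x$, and $G_x\cap Y_h$ is empty by the definition of $C_0$.
If $l\geq2$, then Lemma~\ref{lem:layer}(i), applied to layer $l-1$, shows that $G_x\cap Y_h$ has at most one point $y$. It contributes at most one, since $V(y|h)\leq\beta(y)$.
This proves \eqref{eq:weighted}.

\medskip\noindent{\em Conclusion.}
Averaging over $h$ shows that \eqref{eq:weighted} also holds with $Q(y|x)$ in place of $V(y|h)$.
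The Cauchy-Schwarz inequality and \eqref{eq:bad} now give
\begin{equation*}
B(T,Q)\leq\Big(\frac{1+\sqrt\eps}{|E|}\sum_{(x,y)\in E}\sigma(x,y)\Big)^{1/2}+o(1).
\end{equation*}
We have $\max\{\alpha,\beta\}\leq1-(1-\alpha)(1-\beta)$.
By \eqref{eq:deficit}, the mean of $1-\alpha$ on $\Xcal$ is at least $\Delta/(2I)$, and the mean of $1-\beta$ on $\Ycal'$ is at least $(\Delta/2-p)/J$.
By \eqref{eq:mixing}, the mean of $\sigma$ on $E$ is therefore at most $1-\lambda/4+\sqrt\eps+o(1)$.
None of the error terms depends on the stack or on its depth.
Letting first $S\to\infty$ and then $\eps\to0$, we get $B(T,Q)^2\leq1-\lambda/4+o(1)$. The result follows from \eqref{eq:jensen}.
\end{proof}

\subsection*{The minimal width}

When $k$ and $n$ are far apart, $\lambda$ is too small for Theorem~\ref{thm:sum} to exclude universal approximation at width $\max\{k,n\}$.
We use instead a target that admits no nontrivial factorized factor on one side, in the spirit of the prime nonnegative matrices of \citet{RS}.

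\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $w=\max\{k,n\}$, $N=q^w$, and $\nu=q^{\min\{k,n\}}\geq256\,qw$.
Width $w+1$ suffices by Theorem~\ref{thm:sum}(i), since $q^{w+1}\geq q^k+q^n$.
The model of factorized stacks with a fixed architecture is compact. So it remains to find a kernel that no factorized stack of width at most $w$ computes exactly.

There are sets $A_1,\ldots,A_N$ with union $[\nu]$ such that $|A_i|\geq0.45\nu$ and $|A_i\cap A_j|\leq0.3\nu$ for all $i\neq j$.
Indeed, by Hoeffding's inequality, independent uniformly random subsets fail with probability at most $N^2e^{-\nu/200}+\nu2^{-N}<1$.
Let $Z$ be a nonnegative $\nu\times N$ matrix whose $i$-th column has support $A_i$, and whose nonzero entries are algebraically independent over $\mathbb Q$.
Obtain $T$ by normalizing the rows of $Z$ if $k\leq n$, and the rows of $Z^\top$ if $k>n$.

Suppose that a stack computes $T$. Pad all its layers to $w$ units, where the added units are constant and are ignored by the next layer. Then every $K_l$ is a factorized $N\times N$ kernel.
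As $T$ is not deterministic, some $K_l$ is not a permutation matrix.
Let $K$ be the last such kernel if $k\leq n$, and the first if $k>n$.
After reordering the columns of $Z$, we obtain a factorization $Z=Z'R$ into nonnegative matrices. Here $R=K$ if $k\leq n$, and $R=K^\top\Omega$ with a positive diagonal matrix $\Omega$ if $k>n$.

Let $P$ be the set of indices $i$ for which no row of $R$ has support $\{i\}$. It is nonempty, since otherwise $K$ would be a permutation matrix.
Every row of $R$ whose support meets $P$ has at least two nonzero entries. There are at most $|P|$ such rows, because at least $N-|P|$ rows have exactly one nonzero entry.
For each such row, the corresponding column of $Z'$ is supported in an intersection $A_i\cap A_j$ with $i\neq j$. So it has at most $0.3\nu$ nonzero entries.

In both cases, the columns of $R$ indexed by $P$ involve at most $|P|$ rows of $K$ and at most $|P|$ entries of $\Omega$. Each row of $K$ is a product distribution, determined by $qw$ marginal probabilities.
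Hence the entries in the columns of $Z$ indexed by $P$ are polynomials over $\mathbb Q$ in at most $(0.3\nu+qw+1)|P|$ numbers.
But at least $0.45\nu|P|$ of these entries are algebraically independent. This is impossible, because $0.15\nu>qw+1$.
\end{proof}

\end{document}
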